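# On Binscatter with an Arbitrary Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local theory of binscatter, like that of least squares splines in general, is asymptotic and assumes a regressor density bounded away from zero. We show that no such condition is needed once the bins are placed suitably. Suppose the $r$-th derivative of the regression function is bounded by $M$, and the errors are independent with variance at most $\sigma^2$. Take any values of a scalar regressor, at least $r$ of them distinct. From these values and $M/\sigma$ we construct knots for which ordinary least squares on natural splines of degree $2r-1$ is minimax at every point of the real line simultaneously, for the function and its first $r-1$ derivatives, up to a factor depending only on $r$. The result holds in finite samples, conditionally on the design, and allows mass points, gaps and heavy tails. Up to such a factor, the same fit is minimax for the function's integrated squared error under every target distribution. For $r=1$, a piecewise constant fit also has these properties. With sub-Gaussian errors of known scale, we obtain confidence bands for known $M$ and an estimator that adapts to unknown $M$, each at a cost of order at most $\sqrt{\log n}$.

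**Keywords:** binned scatter plot, regression splines, knot selection, irregular design, minimax risk, covariate shift, uniform inference.

## 1 Introduction

Binscatter is applied to regressors such as income, wealth, firm size and hours worked. These variables have long tails, heap at round numbers, and leave parts of their range nearly empty. Cattaneo, Crump, Farrell, and Feng (2019, 2024) gave the method its econometric foundations by treating it as a least squares regression on piecewise polynomials or splines. Their choice of bins and their confidence bands are justified for a continuous regressor density bounded away from zero, which excludes all of these features.

The restriction matters. Bins with equal counts can lose a power of the sample size even for a triangular density. The restriction is also hard to remove. A smooth least squares fit couples all the bins, so error in a sparse region can spread to a region where the data are abundant. The usual proof that this does not happen compares the design with Lebesgue measure, and no such comparison is available in general.

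This paper asks whether one least squares regression, on bins chosen without looking at the outcomes, can be as accurate at each point as the best estimator built for that point alone. Our main result is that it can, up to a constant factor, for every design. The regression function is assumed to have a bounded $r$-th derivative, the fit is a natural spline of degree $2r-1$, and the constant depends only on $r$. The leading case is a natural cubic spline under a bound on curvature.

Two further results follow. We determine the conditional minimax integrated risk, up to a constant, for every pair of design and target distribution. With sub-Gaussian errors, we also give finite-sample confidence bands and a data-driven version of the estimator.

Section 2 describes the results and the related literature. Section 3 sets out the framework, Section 4 constructs the bins and states the main theorem, and Section 5 treats estimation and inference. Section 6 discusses covariates, Section 7 discusses practice, and Section 8 concludes. The appendix contains all proofs.

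## 2 Overview of Results

With an irregular design, no single rate of convergence describes what can be learned. The regression function may be known almost exactly at a mass point and only roughly a short distance away. The appropriate benchmark is therefore a function of the evaluation point. We use the modulus of continuity $\omega(x)$: the largest value at $x$ of a function that satisfies the smoothness bound and cannot be reliably distinguished from zero.

### Contribution 1: One Regression That Is Optimal Everywhere

We construct bins for which both the standard deviation and the worst-case bias of least squares are at most a constant times $\omega(x)$, at every $x$. This includes points in gaps and points beyond the range of the data. The same holds for derivatives of order below $r$.

Smoothness across bins is essential here. Under a curvature bound, no polynomial fit of bounded degree computed separately in each bin has the same guarantee for both levels and slopes.

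### Contribution 2: Optimality for Every Target Distribution

The number of bins is usually chosen to minimize an integrated mean square error (IMSE) weighted by the design. A reader may care about a different population, such as the upper tail. We show that the minimax IMSE under any weighting distribution $Q$ is of order $\int\omega^2\,dQ$. Our estimator attains it without knowing $Q$.

### Contribution 3: Confidence Bands and Unknown Smoothness Bound

Under sub-Gaussian errors, we give a band that covers the function and its derivatives on the whole line. At every point its width is within a factor of order $\sqrt{\log n}$ of the optimal worst-case length of a pointwise interval. For estimation, the smoothness bound can be chosen from the data at the same cost.

### Related Literature and Technical Tools

Local theory for least squares splines was developed by Zhou, Shen, and Wolfe (1998), Huang (2003), Belloni, Chernozhukov, Chetverikov, and Kato (2015), and Cattaneo, Farrell, and Feng (2020). These papers assume a regular design or impose its consequences as conditions. Distribution-free upper bounds are available for integrated risk (Györfi, Kohler, Krzyżak, and Walk, 2002), but they are neither pointwise nor sharp for each design.

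For a single functional and any design, Donoho (1994) showed that the modulus determines the minimax risk and that a linear estimator nearly attains it. Armstrong and Kolesár (2018) and Imbens and Wager (2019) develop this approach in econometrics. Those estimators solve a separate optimization problem for each point and derivative. The benchmark is theirs; our contribution is that a single unweighted, unpenalized regression attains it everywhere.

There are three close precedents for simultaneous optimality. Without noise, Micchelli, Rivlin, and Winograd (1976) show that one spline interpolant is optimal at every point. For an $L_2$ bound on the derivative, penalized smoothing splines have a pointwise minimax property (Li, 1982). For Lipschitz functions and designs satisfying a doubling condition, Schmidt-Hieber and Zamolodtchikov (2024) prove local rate optimality of constrained least squares. Guerre (2000) and Gaïffas (2009) study local smoothers under irregular designs.

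On covariate shift, Kpotufe and Martinet (2021) and Pathak, Ma, and Wainwright (2022) obtain rates over families of source and target distributions, for smoothness at most one and in general dimension. Our result is one-dimensional and conditional on the design, but it is sharp for each pair and every integer smoothness.

The proof uses Shadrin's (2001) solution of de Boor's conjecture, which concerns arbitrary knots and Lebesgue measure. Theorem 1 is a counterpart for an arbitrary empirical measure and suitable knots. Our knot rule adapts the maximal-volume principle (Goreinov and Tyrtyshnikov, 2001). The arguments with exponential weights follow Demko (1977), Jaffard (1990), and Aldroubi, Baskakov, and Krishtal (2008).

## 3 Formalizing the Problem

### 3.1 Model and Benchmark

Fix an integer $r\ge1$. Let $\mathcal F(M)$ be the set of functions on $\mathbb R$ whose $(r-1)$-th derivative is $M$-Lipschitz, so that $\|f^{(r)}\|_\infty\le M$. We observe
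$$y_i=\mu(x_i)+\epsilon_i,\qquad i=1,\dots,n.$$
All probabilities are conditional on the design $x_1,\dots,x_n$. We write $\mathbf f=(f(x_1),\dots,f(x_n))'$.

**Assumption 1.** *The design has at least $r$ distinct values. The errors are independent, with mean zero and variance at most $\sigma^2$. The function $\mu$ belongs to $\mathcal F(M)$, where $M,\sigma>0$.*

For $0\le v\le r-1$, define
$$\omega_v(x)=\omega_v(x;M,\sigma)=\max\big\{f^{(v)}(x):\ f\in\mathcal F(M),\ \|\mathbf f\|_2\le\sigma\big\},\tag{3.1}$$
and put $\omega=\omega_0$. The maximum is positive and finite, and it is attained by the Arzelà–Ascoli theorem. For equally spaced points in $[0,1]$ and fixed $M,\sigma$, it has the familiar order $n^{-(r-v)/(2r+1)}$ on that interval.

### 3.2 Smooth Binscatter

Knots $t_1<\dots<t_K$, with $K\ge r$, define bins $I_l=[t_l,t_{l+1})$ for $1\le l<K$, together with $I_0=(-\infty,t_1)$ and $I_K=[t_K,\infty)$.

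Let $\mathcal S$ be the $K$-dimensional space of natural splines of degree $2r-1$ with these knots. Its members have $2r-2$ continuous derivatives. They are polynomials of degree at most $2r-1$ on each bin, and of degree at most $r-1$ on the two outer bins. Each is determined by its values at the knots.

The estimator is
$$\widehat\mu=\arg\min_{s\in\mathcal S}\sum_{i=1}^n(y_i-s(x_i))^2.$$
When it is unique, write $\widehat\mu^{(v)}(x)=\mathbf a_v(x)'\mathbf y$. Its worst-case bias is
$$\mathcal B_v(x)=\sup_{f\in\mathcal F(M)}|f^{(v)}(x)-\mathbf a_v(x)'\mathbf f|.$$

### 3.3 Comparison to Quantile-Spaced and Discontinuous Binscatter

The next result explains why we change the bins and impose smoothness.

**Proposition 1** (Two Limitations). *Let $M=1$ and let the errors be $\mathcal N(0,\sigma^2)$.*

*(a) Let $\sigma=1$ and $x_i=(i/n)^{1/a}$, with $a\ge1$. For any fixed degree $p$, any continuity restrictions, and any nonrandom number $J<n$ of quantile-spaced bins, the worst-case in-sample IMSE of binscatter over $\mathcal F(1)$ is at least $c\,n^{-(a+2r)/(2a+2r)}$. Here $c>0$ depends only on $a,p,r$.*

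*(b) Let $r=2$. For every $p$ and $A>0$ there are a design and a value of $\sigma$ with the following property. Take any nonrandom bins and any estimator that, in each bin, is a polynomial of degree at most $p$ computed from that bin's data. Its worst-case root mean square error exceeds $A\,\omega_v(x)$ at some design point $x$, for some $v\in\{0,1\}$.*

Equal-width piecewise polynomials attain an IMSE of order $n^{-2r/(2r+1)}$ for every design in $[0,1]$. Quantile spacing is therefore suboptimal whenever $a>2r/(2r-1)$. For a triangular density and $r=2$, its IMSE is at least of order $n^{-3/4}$, whereas $n^{-4/5}$ is attainable.

## 4 Implementing Binscatter

Rescale the outcome so that $M=1$, and let $m=\sigma^{-2}\sum_i\delta_{x_i}$ in these units. The rule has two constants, $\theta\le1/4$ and $E$. They depend only on $r$ and are fixed in the appendix.

**Step 1: primary knots.** Among all sets $Z=\{z_1<\dots<z_k\}$ of at least $r$ distinct design points, choose one that maximizes
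$$V(Z)\prod_{z\in Z}\frac{\theta}{\omega(z)},\qquad V(Z)=\prod_{0<j-i\le r}(z_j-z_i).\tag{4.1}$$
The criterion favors knots that are well separated and located where the function can be estimated accurately. Given the values $\omega(x_i)$, dynamic programming over the last $r$ selected points solves it in $O(n^{r+1})$ operations.

**Step 2: an envelope.** For $i=1,\dots,k-r+1$, the points $T=\{z_i,\dots,z_{i+r-1}\}$ are the $r$ nearest primary knots throughout the *cell*
$$A_i=\Big(\frac{z_{i-1}+z_{i+r-1}}2,\ \frac{z_i+z_{i+r}}2\Big],$$
where $z_0=-\infty$ and $z_{k+1}=\infty$. Let $N(x)=\prod_{z\in T}(x-z)$, and let $L_z$, $z\in T$, be the Lagrange polynomials of $T$. On this cell define
$$\Omega(x)=|N(x)|+\sum_{z\in T}\omega(z)|L_z(x)|,\qquad b=\max\Big\{\operatorname{diam}T,\ \max_{z\in T}\frac{\omega(z)}{|N'(z)|}\Big\}.$$
The *energy* of a set is the integral of $\Omega^2$ over it with respect to $m$.

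Let $u(x)$ be the distance from $x$ to the midpoint $(z_i+z_{i+r-1})/2$, which lies in the cell. The part of the cell where $u\le b$ is its *core*. On each side, the rest of the cell is divided into *shells* $\{\ell<u\le2\ell\}$, with $\ell=b,2b,4b,\dots$.

**Step 3: auxiliary knots.** On each side of each cell, move outward and group consecutive shells into blocks. Close a block, and call it *full*, as soon as its energy reaches $E$. Place a knot between every two consecutive full blocks. Call this set of knots $Z^*$.

The knots of the estimator are $Z\cup Z^*$. Step 3 handles observations spread over many scales, whose combined influence on least squares is large although no single scale warrants a primary knot.

For an interval $I$ and $\mathbf e\in\mathbb R^n$, let $\mathbf P_I\mathbf e$ be the fitted values from a polynomial regression of degree $2r-1$ on the observations in $I$. Put $\|\mathbf e\|_*=\max_I\|\mathbf P_I\mathbf e\|_2$.

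**Theorem 1** (Design-Free Stability). *There is a constant $C$, depending only on $r$, with the following property. For every design with at least $r$ distinct values and all $M,\sigma>0$, the least squares fit on the knots above is unique. For all $x\in\mathbb R$ and $0\le v\le r-1$:*

*(i) $\sigma\|\mathbf a_v(x)\|_2\le C\omega_v(x)$.*

*(ii) $\mathcal B_v(x)\le C\omega_v(x)$.*

*(iii) $\sum_i|a_{v,i}(x)|\,\omega(x_i)\le C\omega_v(x)$, and $\sigma|\mathbf a_v(x)'\mathbf e|\le C\omega_v(x)\|\mathbf e\|_*$ for all $\mathbf e\in\mathbb R^n$.*

*(iv) $C^{-1}\sigma^2K\le\sum_i\omega(x_i)^2\le C\sigma^2K$.*

Parts (i) and (ii) bound the standard deviation and the bias. When $\omega$ is roughly constant, part (iii) is the sup-norm bound on the least squares projection that underlies the existing asymptotic theory. Part (iv) identifies the number of bins.

## 5 Using Binscatter

In this section $c$ and $C$ are positive constants depending only on $r$, and $\Phi$ is the standard normal distribution function.

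### 5.1 Estimation

**Theorem 2** (Simultaneous Minimax Optimality). *Under Assumption 1,*
$$\mathbb E\big[(\widehat\mu^{(v)}(x)-\mu^{(v)}(x))^2\big]\le C\,\omega_v(x)^2\qquad\text{for all }x\in\mathbb R,\ 0\le v\le r-1.$$
*If the errors are $\mathcal N(0,\sigma^2)$, every estimator of $\mu^{(v)}(x)$ has worst-case mean square error over $\mathcal F(M)$ at least $\Phi(-1)\,\omega_v(x)^2$. With these errors, for every probability measure $Q$ on $\mathbb R$,*
$$c\int\omega^2dQ\ \le\ \inf_{\widetilde\mu}\sup_{\mu\in\mathcal F(M)}\mathbb E\!\int(\widetilde\mu-\mu)^2dQ\ \le\ \sup_{\mu\in\mathcal F(M)}\mathbb E\!\int(\widehat\mu-\mu)^2dQ\ \le\ C\int\omega^2dQ,$$
*where the infimum is over all estimators.*

No overlap between $Q$ and the design is required. When $Q$ is the empirical distribution, the minimax IMSE is of order $\sigma^2K/n$.

The integrated lower bound does not follow from the pointwise one, because the least favorable function changes with $x$. We prove it by constructing one prior that is nearly least favorable at all points at once.

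### 5.2 Canonical Binscatter

For Lipschitz functions, bin averages suffice.

**Theorem 3** (Piecewise Constant Fit). *Let Assumption 1 hold with $r=1$. Let $\bar\mu(x)$ be the average outcome in the cell $A_i$ containing $x$. Then $\mathbb E[(\bar\mu(x)-\mu(x))^2]\le C\omega(x)^2$ for all $x\in\mathbb R$.*

### 5.3 Uniform Inference and Confidence Bands

Suppose now that
$$\mathbb E e^{\lambda\epsilon_i}\le e^{\lambda^2\sigma^2/2}\qquad\text{for all }\lambda\in\mathbb R\text{ and all }i.\tag{5.1}$$
For $\alpha\in(0,1)$, put $\tau=2\sigma\sqrt{\log(2^r(n+1)^2/\alpha)}$.

**Theorem 4** (Confidence Bands). *Let Assumption 1 and (5.1) hold, and construct the knots from $(M,\tau)$ in place of $(M,\sigma)$. With probability at least $1-\alpha$,*
$$|\widehat\mu^{(v)}(x)-\mu^{(v)}(x)|\le\mathcal B_v(x)+\tau\|\mathbf a_v(x)\|_2\qquad\text{for all }x\in\mathbb R,\ 0\le v\le r-1.$$
*The right side is at most $C\omega_v(x;M,\tau)\le C(\tau/\sigma)\,\omega_v(x;M,\sigma)$.*

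*With $\mathcal N(0,\sigma^2)$ errors, any interval for $\mu^{(v)}(x)$ with coverage at least $1-\alpha$ over $\mathcal F(M)$ has expected length at least $2\Phi(\Phi^{-1}(1-\alpha)-1)\,\omega_v(x;M,\sigma)$ when $\mu=0$.*

For $r\ge2$, the band for the first derivative can reject monotonicity or certify it on a range of $x$. For $r\ge3$, the same applies to convexity.

### 5.4 Data-Driven Bins

Uniformly valid intervals require prior knowledge of $M$ (Low, 1997), but estimation does not. Following Davies, Kovac, and Meise (2009), define
$$\widehat M=\min\big\{\|f^{(r)}\|_\infty:\ \|\mathbf y-\mathbf f\|_*\le\tau\big\}.$$
Let $\check\mu$ be the least squares fit on the knots constructed from $(\widehat M,\tau)$. If $\widehat M=0$, fit one polynomial of degree $r-1$.

**Theorem 5** (Unknown $M$). *Let Assumption 1 and (5.1) hold, with $\sigma$ known. With probability at least $1-\alpha$,*
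$$|\check\mu^{(v)}(x)-\mu^{(v)}(x)|\le C\,\omega_v\big(x;\|\mu^{(r)}\|_\infty,\tau\big)\qquad\text{for all }x\in\mathbb R,\ 0\le v\le r-1.$$

For an equally spaced design, this gives the optimal uniform rate $(\log n/n)^{(r-v)/(2r+1)}$.

## 6 Extension: Covariate Adjustment

Suppose $y_i=\mu(x_i)+\mathbf w_i'\boldsymbol\gamma+\epsilon_i$, and let $\mathbf W$ have rows $\mathbf w_i'$. Semi-linear least squares amounts to applying $\widehat\mu$ to $\mathbf y-\mathbf W\widehat{\boldsymbol\gamma}$. By Theorem 1(i), the result differs from the fit that uses the true $\boldsymbol\gamma$ by at most
$$C\,\omega_v(x)\,\|\mathbf W(\widehat{\boldsymbol\gamma}-\boldsymbol\gamma)\|_2/\sigma,$$
for all $x$ and $v$.

Suppose further that $\sigma$ and the number of covariates are fixed, $\mathbf W'\mathbf W/n$ is bounded, and $\widehat{\boldsymbol\gamma}$ is $\sqrt n$-consistent. The difference is then $O_{\mathbb P}(1)\,\omega_v(x)$, uniformly in $x$. Consistency at this rate is an additional hypothesis, and the exact coverage in Theorem 4 is claimed only for known $\boldsymbol\gamma$.

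## 7 Recommendations for Practice

The constants produced by our proof are large, and we do not propose its values of $\theta$ and $E$ as numerical defaults. The results nevertheless suggest a procedure that can be checked on each data set.

**Step 1.** Choose $r$ and $M/\sigma$, and compute $\omega$ from the convex problem (3.1).

**Step 2.** Generate candidate knots from Section 4 for several values of $\theta$ and $E$. Quantile-spaced knots may be included for comparison.

**Step 3.** Compare $\mathcal B_v(x)+\sigma\|\mathbf a_v(x)\|_2$ with $\omega_v(x)$, and keep the candidate with the smallest maximal ratio. This comparison does not use the outcomes.

**Step 4.** Report the band in Theorem 4. Its coverage holds for any knots that are chosen without the outcomes and give a unique fit.

## 8 Conclusion

With suitable knots, least squares splines attain the pointwise minimax risk up to a constant, at every point and for every one-dimensional design with at least $r$ distinct values. Regularity of the design is therefore not needed for binscatter to be optimal.

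For $r\ge2$, we do not know whether degree $r-1$ would suffice in place of $2r-1$. Non-integer smoothness and multivariate regressors also lie outside our results.

## Appendix: Proofs

### A.1 Preliminaries

We use the units of Section 4, so $M=1$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(m)$, and write $|f|_r=\|f^{(r)}\|_\infty$. Constants $c_r,C_r$ depend only on $r$. Constants $c,C$ may also depend on $\theta$, which Lemma A.4 fixes as a function of $r$.

By homogeneity in (3.1),
$$|f^{(v)}(x)|\le\omega_v(x)\max\{\|f\|,|f|_r\}.\tag{A.1}$$

We use two standard facts about divided differences (de Boor, 2001). First, if $X$ consists of $r+1$ distinct points, then
$$r!\,[X]f=\int\widetilde B\,f^{(r)},\tag{A.2}$$
where $\widetilde B$ is a probability density supported on the convex hull of $X$ and bounded by $r/\operatorname{diam}X$. Second, for any set $T$ of $r$ points, with $N$ and $L_z$ defined as in Section 4,
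$$f(x)=\sum_{z\in T}f(z)L_z(x)+N(x)\,[T,x]f,\qquad x\notin T.\tag{A.3}$$

We also use the following theorem of Shadrin (2001), in its equivalent matrix form. Let $B_j$ be the B-splines of degree $r-1$ for any partition of an interval, normalized to sum to one. Let $\widetilde B_j$ be the same functions normalized to integrate to one. Then $\mathbf A=(\int\widetilde B_iB_j)$ satisfies $\|\mathbf A^{-1}\|_\infty\le C_r$, where the norm is the largest absolute row sum.

**Lemma A.1.** *There is $\rho\in(0,1)$, depending only on $r$, such that every natural spline $s$ of degree $2r-1$, on any knots $t_1<\dots<t_K$, satisfies*
$$|s^{(r)}(x)|\le C_r\sum_{i=1}^{K-r}\rho^{|i-l|}\,\big|[t_i,\dots,t_{i+r}]s\big|$$
*for $x$ in the interior of $I_l$.*

*Proof.* If $K=r$, then $s^{(r)}=0$. Otherwise $s^{(r)}=\sum_{j=1}^{K-r}\beta_jB_j$, where $B_j$ has knots $t_j,\dots,t_{j+r}$. By (A.2), $\mathbf A_0\boldsymbol\beta$ is $r!$ times the vector of divided differences. Here $\mathbf A_0$ is a consecutive principal submatrix of $\mathbf A$.

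The matrix $\mathbf A$ is totally positive, so its inverse and the inverses of its principal submatrices have checkerboard signs. Deleting the first or last index $k$ changes an entry $a^{ij}$ of the inverse to $a^{ij}-a^{ik}a^{kj}/a^{kk}$. By the sign pattern, this cannot increase its absolute value. Hence $\|\mathbf A_0^{-1}\|_\infty\le C_r$.

The matrix $\mathbf A_0$ has bandwidth less than $r$ and row sums at most one. For fixed $j$, conjugating it by $\operatorname{diag}(e^{\delta|i-j|})_i$ changes it by at most $e^{\delta r}-1$ in norm. For small $\delta$ the conjugate still has a bounded inverse, so $|(\mathbf A_0^{-1})_{ij}|\le C_re^{-\delta|i-j|}$. Finally, $B_j$ vanishes on $I_l$ unless $|j-l|\le r$. ∎

In particular, any values on a finite set have an interpolant whose $r$-th derivative is bounded by $C_r$ times their largest consecutive divided difference of order $r$.

### A.2 Properties of the Knots

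Let $\pi_X(x)$ be the product of the distances from $x$ to its $r$ nearest points in $X$. Thus $|N|=\pi_Z$ on each cell. Define
$$\mathcal U=\{f:\ |f|_r\le1,\ |f(z)|\le\omega(z)\text{ for all }z\in Z\}.$$
This class contains every function that is feasible in (3.1). By (A.2) and (A.3),
$$|f|\le\Omega\ \text{ for all }f\in\mathcal U,\qquad\text{and hence}\qquad\omega\le\Omega.\tag{A.4}$$
Also $\Omega=\omega$ on $Z$.

On a shell, $u/2\le|x-z|\le3u/2$ for $z\in T$. Since $L_z(x)=N(x)/\{(x-z)N'(z)\}$, it follows that on shells
$$\sum_{z\in T}\omega(z)|L_z|\le\frac{2rb}{u}|N|,\qquad c_ru^r\le|N|\le\Omega\le C_ru^r.\tag{A.5}$$

**Lemma A.2.** *(a) If $|Z|>r$, then $\omega(z)\le\theta\,\pi_{Z\setminus\{z\}}(z)$ for every $z\in Z$.*

*(b) $\Omega(x_i)\le C\omega(x_i)$ for every observation.*

*Proof.* Let $|X|\ge r$ and $x\notin X$. Let $d_j^-$ and $d_j^+$ be the distances from $x$ to its $j$-th neighbors in $X$ on the left and right, infinite if absent.

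Inserting $x$ adds the finite distances with $j\le r$ as factors of $V$. It removes the finite factors $d_j^-+d_{r+1-j}^+$. Hence
$$\frac{V(X\cup\{x\})}{V(X)}=\prod_{j=1}^r\Big(\frac1{d_j^-}+\frac1{d_{r+1-j}^+}\Big)^{-1}\in\big[2^{-r}\pi_X(x),\ \pi_X(x)\big].\tag{A.6}$$
The inclusion holds because the numbers $\min\{d_j^-,d_{r+1-j}^+\}$ are the $r$ smallest distances.

Deleting $z$ cannot increase (4.1), which gives (a).

For (b), let $x\notin Z$ be a design point, and let $T$ belong to its cell. Adding $x$ cannot increase (4.1), so $|N(x)|\le2^r\omega(x)/\theta$.

Exchanging $z\in T$ for $x$ cannot increase (4.1) either. If $|Z|=r$, then $V$ is a Vandermonde determinant, and we obtain $\omega(z)|L_z(x)|\le\omega(x)$.

If $|Z|>r$, put $X=Z\setminus\{z\}$, and let $z'$ be the point of $Z\setminus T$ nearest to $x$. Then $|z-z'|\le2|x-z'|$, so
$$\frac{\pi_X(x)}{\pi_X(z)}\ge|L_z(x)|\,\frac{|x-z'|}{|z-z'|}\ge\frac{|L_z(x)|}{2}.$$
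By (A.6), $\omega(z)|L_z(x)|\le2^{r+1}\omega(x)$. Summing these bounds gives (b). ∎

**Lemma A.3.** *For $\varepsilon>0$, each core or shell can be split into at most $C(r,\varepsilon)$ sets, on each of which $f/\Omega$ varies by at most $\varepsilon$ for every $f\in\mathcal U$. Each core or shell has energy at most a constant $E_0=E_0(r,\theta)$.*

*Proof.* Treat the at most $r$ primary knots in the cell as singletons, and consider the remaining points. Put $\ell=b$ for a core, and let $\ell$ be the inner radius for a shell. Define
$$D(x)=\operatorname{diam}(T\cup\{x\}),\qquad\kappa=\min\{1,D/\ell\},\qquad h(x)=[T,x]f.$$

We have $|h|\le1$. The recurrence for divided differences, applied at the two extreme points, gives
$$|h(x)-h(x')|=|x-x'|\,\big|[T,x,x']f\big|\le2|x-x'|/D(x).$$
Since $D$ is 1-Lipschitz, $\kappa h$ is bounded by one and is $(3/\ell)$-Lipschitz.

Next, $|N|/\kappa\le\Omega$. This is immediate when $\kappa=1$, which always holds on a shell. If $\kappa<1$, then $b>\operatorname{diam}T$, so $b=\omega(z)/|N'(z)|$ for some $z\in T$. In that case $\Omega\ge|N|b/|x-z|\ge|N|b/D$.

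By (A.3),
$$\frac f\Omega=\sum_{z\in T}\frac{f(z)}{\omega(z)}\cdot\frac{\omega(z)L_z}{\Omega}+\frac{N}{\kappa\Omega}\cdot\kappa h.$$
The $r+2$ functions $\omega(z)L_z/\Omega$, $N/(\kappa\Omega)$ and $x/\ell$ do not depend on $f$. Each ranges over an interval of length at most four. Partition their joint range into cubes of side $\varepsilon/(r+4)$. The preimages of these cubes prove the first claim.

Now let $C$ be the constant in Lemma A.2(b), and take $\varepsilon=1/(2C)$. If one of the sets contains an observation, let $f$ attain (3.1) at that observation, with $v=0$. Then $f\ge\Omega/(2C)$ throughout the set. Since $\|f\|\le1$, the set has energy at most $4C^2$. ∎

We take $\theta=2^{-k_0}$ for an integer $k_0\ge2$, and set
$$E=(k_0+3r+1)E_0+1.$$
Every block has energy at most $E+E_0$. A bin meets at most $r+1$ cells, and at most three blocks on each side of a cell. Therefore
$$\int_{I_l}\Omega^2\,dm\le C,\qquad l=0,\dots,K.\tag{A.7}$$

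To describe a block, translate and reflect so that $x=u$ on its side of the cell. Let a full block have inner endpoint $a$ and outermost observation $a'$. The interval $(\theta a',a']$ meets at most $k_0+1$ shells. Hence
$$(a,\theta a']\ \text{ has energy at least }\ 3rE_0+1.\tag{A.8}$$
In particular, $a<\theta a'$.

If $\zeta\in Z^*$ and $a$ is the inner endpoint of the preceding block, it follows that
$$b\le a<\theta\zeta,\qquad(a,\zeta/\theta)\text{ lies in the cell and contains no knot other than }\zeta.\tag{A.9}$$

### A.3 A Design-Free Inverse Inequality

For $s\in\mathcal S$, put $\xi_j=s(t_j)/\Omega(t_j)$. Let $\xi_Z$ and $\xi_*$ be the maxima of $|\xi_j|$ over primary and auxiliary knots, with $\xi_*=0$ if $Z^*$ is empty.

**Lemma A.4.** *(a) $|s|_r\le C_r(\theta\xi_Z+\xi_*)$ for every $s\in\mathcal S$.*

*(b) If $\theta$ is small enough, depending only on $r$, then $|s|_r+\max_j|\xi_j|\le C\|s\|$ for every $s\in\mathcal S$.*

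*Proof of (a).* By Lemma A.2(a), every divided difference of $s$ on $r+1$ primary knots is at most $(r+1)\theta\xi_Z$ in absolute value. The natural spline $f_0$ with knots $Z$ that interpolates $s$ on $Z$ therefore satisfies $|f_0|_r\le C_r\theta\xi_Z$.

By (A.3), (A.5) and (A.9), $|f_0(\zeta)|\le C_r\theta\xi_Z\zeta^r$ at each auxiliary knot. Correct the value there by adding a rescaled fixed smooth bump supported on $(3\zeta/4,5\zeta/4)$. These supports are disjoint and contain no other knot.

The resulting function agrees with $s$ at all knots, and its $r$-th derivative is bounded by $C_r(\theta\xi_Z+\xi_*)$. Now apply (A.2) and Lemma A.1.

*Proof of (b).* Write $g=s^{(r)}$ and $\eta=\|s\|+\theta|s|_r$. By (A.1), $\theta\xi_Z\le\eta$. We show that $\xi_*\le C_r\eta$.

*Step 1: one full block.* Use the notation of (A.8), and put $H=(a,\theta a']$.

A monic polynomial of degree $r$ has absolute value at least $(x/2)^r$, unless $x\in(2|w|/3,\,2|w|)$ for one of its complex roots $w$. These exceptional intervals meet at most $3r$ shells. By (A.5) and (A.8), every such polynomial has $L_2(m|_H)$ norm at least $c_r$.

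Let $R$ be the monic orthogonal polynomial of degree $r$ for $m|_H$. Its zeros are simple and lie in $H$. Apply (A.3) with these zeros, and use orthogonality and the intermediate value theorem. For some $x_0\in H$,
$$\int_HsR\,dm=\frac{g(x_0)}{r!}\int_HR^2\,dm.$$
The Cauchy–Schwarz inequality gives $|g(x_0)|\le C_r\|s\|$.

On $(a,a')$, the function $g$ is a polynomial of degree at most $r-1$. Markov's inequality for polynomials gives $|g^{(j)}|\le C_r|s|_r/(a')^j$ there. Since $a,x_0\le\theta a'$, we conclude that
$$a^j\,|g^{(j)}(a+)|\le C_r\eta,\qquad 0\le j\le r-1.\tag{A.10}$$

*Step 2: one auxiliary knot.* Let $\zeta$ and $a$ be as in (A.9). Applying (A.10) to the preceding block gives $|g(a+)|\le C_r\eta$. Applying it to the following block, and using continuity of the derivatives at $\zeta$, gives $\zeta^j|g^{(j)}(\zeta)|\le C_r\eta$ for $0\le j\le r-2$.

Expand the polynomial $g$ on $(a,\zeta)$ about $\zeta$. The second set of bounds controls all terms except the leading one, and the bound at $a$ controls that term. Hence $|g|\le C_r\eta$ on $(a,\zeta)$.

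In (A.2) for $[T,\zeta]s$, the density is at most $r/\zeta$ and is supported on $[-b/2,\zeta]$. The part of this interval to the left of $a$ has length at most $2\theta\zeta$. Thus $|[T,\zeta]s|\le C_r\eta$. By (A.3), (A.5) and (A.9),
$$|s(\zeta)|/\Omega(\zeta)\le C_r(\theta\xi_Z+\eta)\le C_r\eta.$$

*Step 3: conclusion.* Part (a) now gives $|s|_r\le C_r(\|s\|+\theta|s|_r)$, with $C_r$ independent of $\theta$. Fix $\theta$ so that $C_r\theta\le1/2$. Then $|s|_r\le2C_r\|s\|$. The bound on the $\xi_j$ follows from (A.1) and (A.4). ∎

From here on, all constants depend only on $r$.

### A.4 Localization

**Lemma A.5.** *For every $f\in\mathcal U$ and every bin $I_l$, there is $\widetilde f$ that equals $f$ on $I_l$, vanishes on $I_j$ whenever $|j-l|>2r+2$, and satisfies $|\widetilde f|_r+\|\widetilde f\|\le C$. Moreover, on all of $\mathbb R$,*
$$|f^{(v)}|\le C\omega_v\ \text{ for }f\in\mathcal U,\ v\le r-1,\qquad\text{and}\qquad\Omega\le C\omega.\tag{A.11}$$

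*Proof.* Prescribe the values of $f$ on $I_l$ and at $t_{l-r},\dots,t_{l+r+1}$. Prescribe zero at all other knots and on the rays $(-\infty,t_{l-2r-1}]$ and $[t_{l+2r+2},\infty)$. Omit any knot or ray whose index does not exist.

Take a finite subset of these locations that contains all knots, and consider $r+1$ consecutive points in it. They all carry values of $f$, or they all carry zero, or they are all knots. In the first two cases the divided difference is at most one in absolute value. In the third it is at most $C$, by Lemma A.4(a) applied to the spline with the prescribed knot values, which are bounded by $\Omega$.

Lemma A.1 gives an interpolant with $r$-th derivative bounded by $C$. Let the finite sets increase to a dense set. The Arzelà–Ascoli theorem yields a limit $\widetilde f\in C\mathcal U$ with the prescribed values. It is supported on a bounded number of bins, so $\|\widetilde f\|\le C$ by (A.4) and (A.7). Applying (A.1) to $\widetilde f$ proves the first inequality in (A.11).

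For the second, fix $x\notin Z$. By Lemma A.1 on $Z\cup\{x\}$, some member of $C\mathcal U$ vanishes on $Z$ and equals $\pi_Z(x)$ at $x$. Hence $|N(x)|\le C\omega(x)$.

By Lemmas A.1 and A.2(a), another member of $C\mathcal U$ equals $\omega(z)\operatorname{sign}L_z(x)$ at each $z\in T$. By (A.3), its value at $x$ is at least $\Omega(x)-C|N(x)|$. Hence $\Omega(x)\le C\omega(x)$. ∎

Let $\psi_j\in\mathcal S$ equal $\Omega(t_j)$ at $t_j$ and vanish at the other knots, so that $s=\sum_j\xi_j\psi_j$. Let $\|\cdot\|_l$ be the $L_2(m)$ norm on $I_l$, and let $\mathbf G=(\langle\psi_i,\psi_j\rangle)$.

**Lemma A.6.** *We have $\|\psi_j\|_l\le C\rho^{|j-l|}$ and $\|\mathbf G^{-1}\|_\infty\le C$.*

*Proof.* By Lemma A.4(a), $\psi_j\in C\mathcal U$, so $|\psi_j|\le C\Omega$. Its consecutive divided differences are bounded, and they vanish unless they involve $t_j$. Lemma A.1 gives $|\psi_j^{(r)}|\le C\rho^{|j-l|}$ on $I_l$.

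If $|j-l|>r$ and $x\in I_l$, then $\psi_j$ vanishes at the $r$ knots nearest to $x$. By (A.2) and (A.3),
$$|\psi_j(x)|\le C\rho^{|j-l|}\pi_{Z\cup Z^*}(x)\le C\rho^{|j-l|}\Omega(x).$$
The first claim follows from (A.7).

Next we bound $\mathbf G$ from below. Fix $s=\sum_i\xi_i\psi_i$ and an index $j$, and put $w_i=e^{-\delta|i-j|}$. We have $|w_i-w_l|\le w_i(e^{\delta|i-l|}-1)$. For small $\delta$, Lemma A.4(b), the first claim and Young's convolution inequality give
$$\xi_j^2\le C\Big\|\sum_iw_i\xi_i\psi_i\Big\|^2\le C\sum_lw_l^2\|s\|_l^2+C\delta^2\sum_iw_i^2\xi_i^2.$$
Summing over $j$,
$$\|\boldsymbol\xi\|_2^2\le C\delta^{-1}\|s\|^2+C\delta\|\boldsymbol\xi\|_2^2.$$
For a small fixed $\delta$, this shows that the smallest eigenvalue of $\mathbf G$ is at least $c$.

Finally, the first claim gives $|G_{ij}|\le C\rho^{|i-j|/2}$. Conjugation by $\operatorname{diag}(e^{\delta|i-j|})_i$ therefore changes $\mathbf G$ by at most $C\delta$ in spectral norm. For a possibly smaller fixed $\delta$, the conjugate has a bounded inverse. Thus $|(\mathbf G^{-1})_{ij}|\le Ce^{-\delta|i-j|}$. ∎

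### A.5 Proofs of the Main Results

**Proof of Theorem 1.** Lemma A.4(b) shows that $\|\cdot\|$ is a norm on $\mathcal S$, so the least squares projection $\Pi$ is unique. By duality, (A.1) and Lemma A.4(b),
$$\sigma\|\mathbf a_v(x)\|_2=\sup_{s\in\mathcal S,\ \|s\|\le1}|s^{(v)}(x)|\le C\omega_v(x).$$
This is (i).

Suppose that $\|\mathbf P_{I_l}\mathbf e\|_2\le\sigma$ for every $l$. Since $\psi_j$ is a polynomial of degree at most $2r-1$ on each bin,
$$|\langle\mathbf e,\psi_j\rangle|\le\sum_l\|\psi_j\|_l\le C.$$
By Lemma A.6, the coefficients of $\Pi\mathbf e$ are bounded by $C$. Lemma A.4(a) gives $\Pi\mathbf e\in C\mathcal U$, so by (A.11),
$$|(\Pi\mathbf e)^{(v)}|\le C\omega_v.\tag{A.12}$$
This proves the second inequality in (iii). By (A.7), the bound (A.12) also holds whenever $|e_i|\le\Omega(x_i)$ for all $i$. Taking $e_i=\omega(x_i)\operatorname{sign}a_{v,i}(x)$ proves the first.

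For (ii), let $f\in\mathcal F(1)$, and let $s\in\mathcal S$ interpolate $f$ at the knots. By (A.2) and Lemma A.1, $e=f-s$ belongs to $C\mathcal U$. Now $f-\Pi f=e-\Pi e$. Bound the first term by (A.11), and the second by (A.4) and (A.12).

The upper bound in (iv) follows from (A.4) and (A.7). The lower bound follows from (i) and the identity $\sum_i\|\mathbf a_0(x_i)\|_2^2=K$. ∎

**Proof of Theorem 2.** The upper bounds follow from Theorem 1(i) and (ii).

For the lower bounds, consider equally likely regression functions $f_0+f$ and $f_0-f$, with $\|f\|\le1$. Any test between them errs with probability at least $\Phi(-1)$. The Bayes mean square error for $\mu^{(v)}(x)$ is therefore at least
$$\Phi(-1)\,f^{(v)}(x)^2.\tag{A.13}$$
Taking $f_0=0$ and $f$ extremal in (3.1) proves the pointwise bound.

For the integrated bound, we construct a countable family $\{\phi_a\}$ such that
$$\sum_a|\phi_a^{(r)}|\le C\ \text{ a.e.},\qquad\|\phi_a\|\le C,\qquad\sup_a|\phi_a(x)|\ge c\,\omega(x)\ \text{ for all }x.\tag{A.14}$$

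*Cores.* By (A.11), $\Omega\le C\omega$ everywhere. As in the proof of Lemma A.3, each core therefore splits into a bounded number of sets, on each of which some $f\in\mathcal U$ is at least $c\,\Omega$. For each such $f$ and each bin meeting the core, include the function $\widetilde f$ of Lemma A.5. Each bin contributes a bounded number of functions, and their supports have bounded overlap.

*Shells.* Choose a Whitney covering of $\mathbb R\setminus Z$. That is, choose points $q_a$, with $d_a=\operatorname{dist}(q_a,Z)$, so that the intervals $q_a\pm d_a/4$ cover $\mathbb R\setminus Z$ and the intervals $q_a\pm d_a/2$ have bounded overlap. Include
$$\phi_a(x)=d_a^r\,\chi\big((x-q_a)/d_a\big),$$
where $\chi$ is a fixed smooth function supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$.

Each such $\phi_a$ belongs to $C\mathcal U$. An auxiliary knot in its support has $u\ge d_a/2$, so by (A.9) such knots are at least $d_a/4$ apart. The support thus meets a bounded number of bins, and $\|\phi_a\|\le C$ by (A.4) and (A.7). On shells, $\omega\le\Omega\le C\operatorname{dist}(\cdot,Z)^r$ by (A.5). This completes (A.14).

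Let $\mu=c_0\sum_a\varsigma_a\phi_a$, with independent uniform signs $\varsigma_a$. For a small constant $c_0$, this function lies in $\mathcal F(1)$ and $c_0\|\phi_a\|\le1$ for all $a$.

At a given $x$, choose $a$ with $|\phi_a(x)|\ge c\,\omega(x)/2$, and reveal all the other signs. By (A.13), the Bayes risk at $x$ is at least $c\,\omega(x)^2$. The prior does not depend on $x$, so integrating with respect to $Q$ finishes the proof. ∎

**Proof of Theorem 3.** For $r=1$, a cell $A$ has one primary knot $z$, with $b=\omega(z)$ and $\Omega=u+b$. By Lemma A.2(a) and $\theta\le1/4$, the cell contains $\{u<2b\}$.

Apply (A.1) at $z$ to the function $(2b-|x-z|)_+$. It shows that this function has norm at least two, so $m(A)\ge b^{-2}$. The standard deviation of the cell average is thus at most $b$.

On a shell with inner radius $\ell$, Lemma A.3 gives $\int u\,dm\le E_0/\ell$. Hence
$$\frac1{m(A)}\int_Au\,dm\le b+2b^2\sum_{j\ge0}\frac{E_0}{2^jb}\le Cb.$$
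The bias at $x$ is therefore at most $u(x)+Cb$. Both bias and standard deviation are at most $C\Omega(x)$, and $\Omega\le C\omega$ by (A.11). ∎

For the next two proofs we return to the original units. Let $\mathbf P$ be an orthogonal projection of rank at most $2r$, and let $\mathbf g$ be an independent standard normal vector. By (5.1),
$$\mathbb E\,e^{\|\mathbf P\boldsymbol\epsilon\|_2^2/(4\sigma^2)}=\mathbb E\,e^{\mathbf g'\mathbf P\boldsymbol\epsilon/(\sqrt2\sigma)}\le\mathbb E\,e^{\|\mathbf P\mathbf g\|_2^2/4}\le2^r.$$
Consequently,
$$\mathbb P\big[\|\mathbf P\boldsymbol\epsilon\|_2>\tau\big]\le\alpha/(n+1)^2.\tag{A.15}$$

**Proof of Theorem 4.** For $x$ in one bin and all $v$, the vectors $\mathbf a_v(x)$ lie in a space of dimension at most $2r$. Uniqueness of the fit implies $K\le n$. A union bound over the bins in (A.15) shows that, with probability at least $1-\alpha$, $|\mathbf a_v(x)'\boldsymbol\epsilon|\le\tau\|\mathbf a_v(x)\|_2$ for all $x$ and $v$. This proves coverage.

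The width bound follows from Theorem 1 at $(M,\tau)$, and from rescaling $f$ by $\sigma/\tau$ in (3.1).

For the lower bound we use Pratt's (1961) argument. Every number $t$ with $|t|\le\omega_v(x)$ equals $f^{(v)}(x)$ for some $f$ feasible in (3.1). By the Neyman–Pearson lemma, a valid interval contains $t$ with probability at least $\Phi(\Phi^{-1}(1-\alpha)-1)$ when $\mu=0$. Integrate over $t$. ∎

**Proof of Theorem 5.** Intervals determine at most $n^2$ nonempty sets of observations. By (A.15), $\|\boldsymbol\epsilon\|_*\le\tau$ with probability at least $1-\alpha$. On this event, $\widehat M\le M_0:=\|\mu^{(r)}\|_\infty$.

Let $\widehat f$ attain the minimum defining $\widehat M$; it exists by the Arzelà–Ascoli theorem. Let $\widehat\Pi$ and $\Pi_0$ be the projections constructed from $(\widehat M,\tau)$ and $(M_0,\tau)$. With $g=\widehat f-\mu$,
$$\check\mu-\mu=\widehat\Pi(\mathbf y-\widehat{\mathbf f})+(\widehat\Pi\widehat f-\widehat f)+(g-\Pi_0g)+\Pi_0g.$$
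Here $\|\mathbf y-\widehat{\mathbf f}\|_*\le\tau$, $g\in\mathcal F(2M_0)$, and $\|\mathbf g\|_*\le2\tau$.

Theorem 1 is deterministic, so it applies to both projections. By parts (ii) and (iii), and because $\omega_v$ increases with $M$, the $v$-th derivative of each term is at most $C\omega_v(x;M_0,\tau)$ in absolute value. When $\widehat M$ or $M_0$ is zero, the corresponding bounds for the polynomial fit follow directly from (3.1). ∎

**Proof of Proposition 1.** (a) The truncated powers at the $J-1$ interior knots are linearly independent on the design, and the fit contains the constants. The integrated variance is therefore at least $J/(2n)$. This proves the claim if $n/J<2(p+3)$.

Otherwise, the first bin contains $k\ge\max\{p+2,\,n/(2J)\}$ observations. Put $\ell=(k/n)^{1/a}$. Take $\mu(x)=\ell^r\phi(x/\ell)$, where $\phi\in\mathcal F(1)$ is a fixed positive multiple of $x^{p+1}$ on $[0,1]$.

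Consider the mean square distance from $\phi$ to polynomials of degree $p$ on the points $(i/k)^{1/a}$, $i\le k$. It is positive for every $k\ge p+2$ and has a positive limit, so it is bounded below. The IMSE is thus at least
$$c\,\big(J^{-1-2r/a}+J/n\big).$$
Minimizing over $J$ gives the result.

(b) Use the design $R,R^2,\dots,R^{p+2}$, with $R>\max\{2,4A\}$, and let $\sigma$ be small.

Suppose one bin contains all the design points. Choose $f\in\mathcal F(1)$ whose values there are not those of a polynomial of degree $p$. The risk at some design point is bounded below independently of $\sigma$, while $\omega\le\sigma$ there.

Otherwise, some bin has first design point $R^j$ with $j\ge2$. Put $d=R^{j+1}-R^j$ and $t=x-R^j$. Define
$$f=\frac{d\,t}{4}\Big(1-\frac td\Big)_+^2\ \text{ for }t\ge0,\qquad f=\frac{d\,t}{4}\ \text{ for }t<0.$$
Both $f$ and $-f$ lie in $\mathcal F(1)$ and vanish at every observation in the bin. The worst-case root mean square error for the slope at $R^j$ is therefore at least $d/4$.

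The observations at $R^{j-1}$ and $R^j$ give $\omega_1(R^j)\le d/(2R)+2\sigma R/d$, which is at most $d/R$ for small $\sigma$. The ratio is at least $R/4>A$. ∎
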